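# Packing Quantified Boolean Formulas into Disjunctive Programs: Tight Bounds for Modular Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many atoms are needed to translate a quantified Boolean formula $\exists X\forall Y\phi$, with $\phi$ in DNF, term by term into a disjunctive program that has a stable model exactly when the formula is valid. Let $v$ be the number of variables, and let each quantifier bind a constant fraction of them. Firstly, it is shown that terms of bounded width can be translated with fewer atoms than variables. For $|X|=|Y|$ a translation of linear size needs only about $0.647v$ atoms. For every ratio of $|X|$ to $|Y|$ our construction is optimal up to $o(v)$, already for 3DNF and among term-by-term translations of any size. Secondly, it is shown that for terms of unbounded width the optimum rises to $(1+o(1))v$ if each term may produce only $2^{o(v)}$ rules. Both lower bounds are unconditional. As an application, the base of the $3^n$ bound for computing all stable models of an $n$-atom program by generate and test is optimal under the Strong Exponential Time Hypothesis.

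## 1 INTRODUCTION

Disjunctive programs under the stable model semantics can express problems on the second level of the polynomial hierarchy. The standard route goes through quantified Boolean formulas (QBFs) $\exists X\forall Y\phi$ with $\phi$ in DNF. Eiter and Gottlob [6] translate such a formula over $v$ variables into a program with $2v+1$ atoms, and their translation still underlies benchmark generators [1].

Janhunen, Niemelä, Seipel, Simons and You [10, Definition 5.1] give another translation, designed to save atoms and disjunctive rules. It needs no complementary atoms for the variables and uses at most $v+2d+2$ atoms for $d$ terms. They report that it lets their generate and test solver handle much larger instances.

This paper asks how far the saving of atoms can be taken. Both translations are *modular*: they consist of a fixed part and a separate set of rules for each term. We determine the least number of atoms in a modular translation, up to $o(v)$, when $a=|X|$ and $b=|Y|$ are both $\Omega(v)$. Let $h$ be the binary entropy function. Put $\nu(a,b)=a$ if $b\le a/2$, and otherwise let $\nu(a,b)$ be the solution $n\in[b,2b]$ of $n\,h(b/n)=a$.

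- **Short terms.** For every fixed width $w\ge3$ the optimum is $\nu(a,b)+o(v)$. A translation of polynomial size attains it, and one of linear size comes within $\varepsilon v$ of it (Theorem 3.4). No modular translation of any size does better (Theorem 4.1).
- **Long terms.** For arbitrary terms and $2^{o(v)}$ rules per term, the optimum is $v+o(v)$ (Theorem 5.1). One rule per term suffices to attain it (Proposition 3.5).

For example, the first QBF benchmark in [10] has $a=b$, width $5$ and $d=2v$. The translation used there has up to $5v+2$ atoms, whereas $\nu(a,b)\approx0.647v$. If $b\le a/2$, the universal variables cost only $o(v)$ atoms.

The saving comes from using each atom twice. The existential variables determine which atoms belong to a model candidate, and the universal variables range over the subsets of that candidate. In this way $n$ atoms accommodate almost $n\log_23$ variables. This has a consequence for the generate and test method itself. Lonc and Truszczyński [12] note that all stable models of a program with $n$ atoms and size $m$ can be found in time $O(m3^n)$. They ask for better bounds and obtain them for short rules. We show that under the Strong Exponential Time Hypothesis no base below $3$ works for all bounded rule lengths, although a program has at most $2^n$ stable models (Corollary 3.6).

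The lower bounds make up most of the work. They assume only that the translation is modular and preserves the yes/no answer. In particular, a stable model need not represent a truth assignment, and it may depend on the formula in any way. To our knowledge, neither a modular translation with fewer atoms than variables nor lower bounds of this kind have been given before.

Section 2 fixes the notation, and Section 3 presents the translations. The lower bounds for short and long terms are proved in Sections 4 and 5. Section 6 concludes.

Several ingredients have earlier origins. The saturation technique is from [6], and its form with one atom per universal variable is from [10]. The representation of antichains by programs appears in [4]. Grouping variables in order to change the base of an exponential bound is a standard device [11], and Proposition 3.5 uses Berger's code [2]. The pairs of interpretations in our lower bounds are those of the SE-model semantics [13]. One step of Lemma 5.2 is a robust form of a familiar inequality for monotone set families (cf. [3]). Related lower bounds concern the existence of modular translations between program classes [9] and running times in terms of structural parameters [7].

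## 2 DEFINITIONS AND NOTATIONS

### 2.1 PROGRAMS AND STABLE MODELS

A *disjunctive program* $P$ is a finite set of rules $A\leftarrow B,{\sim}C$, where $A\ne\emptyset$, $B$ and $C$ are sets of atoms and $A$ is read disjunctively. For a set $M$ of atoms, the *reduct* $P^M$ contains $A\leftarrow B$ for each such rule with $C\cap M=\emptyset$. The set $M$ is a *stable model* of $P$ if it is a minimal model of $P^M$.

For $H\subseteq M$, the pair $(H,M)$ *violates* $P$ if $H$ is not a model of $P^M$. This means that some rule of $P$ satisfies

$$A\cap H=\emptyset,\qquad B\subseteq H,\qquad C\cap M=\emptyset. \tag{1}$$

### 2.2 FORMULAS AND MODULAR TRANSLATIONS

Fix disjoint sets $X$ and $Y$ of variables with $|X|=a$, $|Y|=b$ and $v=a+b$. A *term* is a consistent conjunction of literals, and its *width* is the number of its literals. A *formula* is a set of terms, read disjunctively. An assignment $x$ to $X$ is a *witness* for $\phi$ if $\phi$ is true under all extensions of $x$ to $X\cup Y$. We call $\phi$ *valid* if it has a witness, that is, if $\exists X\forall Y\phi$ is valid.

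A term is *complete over* $R$ if its variables are exactly those in $R$. For an assignment $z$, we write $z[R]$ for the complete term over $R$ that is true under $z$.

**Definition 2.1.** Let $\mathcal T$ be a set of terms over $X\cup Y$. A *modular translation* $\tau$ for $\mathcal T$ consists of a program $\tau_0$ and a program $\tau(t)$ for each $t\in\mathcal T$. For every $\phi\subseteq\mathcal T$, the program

$$\tau(\phi)=\tau_0\cup\bigcup_{t\in\phi}\tau(t)$$

must have a stable model if and only if $\phi$ is valid. We write $N(\tau)$ for the largest number of atoms in any $\tau(\phi)$, which is the number of atoms in $\tau(\mathcal T)$.

The parts of a translation may share atoms freely, and they need not be efficiently computable. All atoms are counted, including those private to a term. If $N(\tau)\ge n$, then already some formula with at most $n$ terms has a translation with at least $n$ atoms.

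### 2.3 ENTROPY

Logarithms are to base $2$, and $h(p)=-p\log p-(1-p)\log(1-p)$. We write $\mathrm{Ent}$ for Shannon entropy and use its chain rule and subadditivity [5]. For real numbers $n\ge b\ge0$, let

$$\Lambda(n,b)=\begin{cases}n&\text{if } b\le n/2,\\ n\,h(b/n)&\text{otherwise.}\end{cases}$$

We need two standard estimates for integer $n$ [5]. An $n$-element set has at most $2^{\Lambda(n,b)}$ subsets of size at least $b$. If $b$ is an integer too, it has at least $2^{\Lambda(n,b)}/(n+1)$ subsets of size $\max(b,\lceil n/2\rceil)$.

The function $\Lambda$ is continuous and homogeneous of degree one, and $\Lambda(b,b)=0$. For $n/2<b<n$ its partial derivatives are

$$\Lambda_n=\log\frac n{n-b}\ge1,\qquad \Lambda_b=\log\frac{n-b}b\le0,$$

and their sum is nonnegative. For $b<n/2$ they are $1$ and $0$. Hence $\nu(a,b)$ is the unique $n\ge b$ with $\Lambda(n,b)=a$. It also follows that $\nu$ is homogeneous, that it is nondecreasing in both arguments, and that

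$$\nu(a+s,b+s')\le\nu(a,b)+s+s'\qquad(s,s'\ge0). \tag{2}$$

In particular, $\nu(a,b)\le a+b$.

## 3 PACKING VARIABLES

In this section we describe a family of translations and prove them correct. We then count their atoms and derive the consequence for stable model computation.

### 3.1 TRANSLATION

A *layout* partitions the variables into blocks $X_i\cup Y_i$, where $X_i\subseteq X$ and $Y_i\subseteq Y$. Each block has its own set $A_i$ of atoms. Every assignment $\xi$ to $X_i$ has a *codeword* $c_i(\xi)\subseteq A_i$, and the codewords of different assignments are incomparable under inclusion. For each $\xi$, the variables $y\in Y_i$ have distinct *carriers* $y^\xi\in c_i(\xi)$. We write $G_i(\xi)$ for the set of literals ${\sim}(A_i-c_i(\xi))$.

**Definition 3.1.** Given a layout, let $u$ and $f$ be new atoms. The program $\tau_0$ contains $u\leftarrow{\sim}u$ and, for all $i$ and $\xi$, the rules

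$$\begin{array}{ll}
f\leftarrow Z,\ {\sim}(A_i-Z),\ {\sim}f&\text{for each } Z\subseteq A_i \text{ that is not a codeword},\\
y^\xi\leftarrow u,\ G_i(\xi)&\text{for each } y\in Y_i,\\
g\leftarrow G_i(\xi)&\text{for each } g\in c_i(\xi)\text{ that is not a carrier for }\xi.
\end{array}$$

Let $t$ be a term. For each block $i$ containing a variable of $t$, choose an assignment $\xi_i$ to $X_i$ that is consistent with $t$. For every such choice, $\tau(t)$ contains the rule

$$\{u\}\cup\{y^\xi\mid\neg y\in t\}\ \leftarrow\ \{y^\xi\mid y\in t\},\ \bigcup_iG_i(\xi_i).$$

Here $y$ ranges over $Y$, and $y^\xi$ is its carrier for the assignment chosen in its block.

**Example 3.2.** The five variables $x_1,x_2,y_1,y_2,y_3$ fit on four atoms $g_0,\dots,g_3$. Read an assignment to $x_1x_2$ as a binary number $j$. Its codeword omits just $g_j$, and the other three atoms, in increasing order, carry $y_1,y_2,y_3$. The term $x_1\wedge y_1\wedge\neg y_3$ becomes

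$$u\vee g_3\leftarrow g_0,{\sim}g_2;\qquad u\vee g_2\leftarrow g_0,{\sim}g_3.\qquad\Box$$

### 3.2 CORRECTNESS AND SIZE OF THE TRANSLATION

**Proposition 3.3.** The stable models of $\tau(\phi)$ are exactly the sets $M_x=\{u\}\cup\bigcup_ic_i(x|_{X_i})$ where $x$ is a witness for $\phi$.

**PROOF.** A stable model contains $u$ because of $u\leftarrow{\sim}u$. It omits $f$, since every rule for $f$ has ${\sim}f$ in its body. The rules for $f$ then force it to meet each $A_i$ in a codeword. So it equals $M_x$ for some assignment $x$.

Consider the reduct with respect to any $M_x$. As the codewords are incomparable, $G_i(\xi)$ holds in $M_x$ exactly when $\xi=x|_{X_i}$. A surviving rule for $f$ has a body $Z\supsetneq M_x\cap A_i$, so every subset of $M_x$ satisfies it. A term $t$ leaves one rule if its $X$-literals are true under $x$, and none otherwise. Thus $M_x$ is a model of the reduct.

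A model $H\subsetneq M_x$ of the reduct must contain all the non-carriers in the codewords of $x$. It must omit $u$, since $u$ implies all the carriers. The subsets $H$ of this form correspond one-to-one to the assignments to $Y$, a variable being true when its carrier is in $H$. Such an $H$ falsifies a rule of the reduct exactly when some term of $\phi$ is true under $x$ and this assignment. Hence $M_x$ is minimal if and only if $x$ is a witness. $\Box$

**Theorem 3.4.** For every integer $L$ with $2\le L\le v$ there is a modular translation $\tau$ for all terms such that

$$N(\tau)\le\nu(a,b)+O\!\left(\frac{v\log L}{L}\right).$$

The program $\tau_0$ has size $v2^{O(L)}$ and rules of length $O(L)$. A term of width $w\ge1$ yields at most $2^{Lw}$ rules of length $O(Lw)$. The stable models of $\tau(\phi)$ are in one-to-one correspondence with the witnesses for $\phi$.

**PROOF.** Use $k=\lceil v/L\rceil$ blocks with $|X_i|\le\alpha=\lceil a/k\rceil$ and $|Y_i|\le\beta=\lceil b/k\rceil$. Then $\alpha,\beta\le L$. Give each block $n=\lceil\nu(\alpha,\beta)+\log(8L)\rceil$ atoms.

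We have $n+1\le8L$, and $\Lambda_n\ge1$ gives $\Lambda(n,\beta)\ge\alpha+\log(8L)$. So $A_i$ has at least $2^\alpha$ subsets of size $\max(\beta,\lceil n/2\rceil)$. These are incomparable and have room for the carriers, so they can serve as codewords. By (2) and homogeneity, the number of atoms is at most

$$kn+2\le\nu(a,b)+k(3+\log(8L))+2.$$

The other claims follow from Definition 3.1 and Proposition 3.3. $\Box$

Suppose that the width is fixed. A large constant $L$ gives, for large $v$, at most $\nu(a,b)+\varepsilon v$ atoms and size linear in $v+|\phi|$. The choice $L=\lceil\log v\rceil$ gives $\nu(a,b)+o(v)$ atoms and polynomial size. In both cases the translation is computable in polynomial time.

For long terms the number of rules may be exponential. This can be avoided by keeping the two kinds of variables apart.

**Proposition 3.5.** There is a modular translation for all terms with $v+o(v)$ atoms, a fixed part of polynomial size, and one rule per term.

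**PROOF.** Split $X$ into $\lceil a/L\rceil$ blocks of at most $L=\lceil\log v\rceil$ variables. Let $A_i$ consist of $X_i$ and $\lceil\log(L+1)\rceil$ check atoms. The codeword of $\xi$ contains its true variables, and its check atoms give the number of false variables in binary. If the true variables of $\xi$ form a proper subset of those of $\xi'$, then $\xi$ has the larger count, so some check atom of $\xi$ is missing for $\xi'$. Hence the codewords are incomparable. Each $y\in Y$ forms a block of its own, with the single atom $y$ and the single codeword $\{y\}$.

Take $\tau_0$ from Definition 3.1. Translate a term with positive variables $X^+\cup Y^+$ and negated variables $X^-\cup Y^-$ into

$$\{u\}\cup Y^-\leftarrow X^+\cup Y^+,\ {\sim}X^-.$$

Every model $H\subseteq M_x$ of the reduct agrees with $x$ on $X$. If $u\notin H$, then $(H,M_x)$ violates this rule exactly when the term is true under $H$. The claim now follows as in Proposition 3.3. $\Box$

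### 3.3 COMPUTING STABLE MODELS

The Strong Exponential Time Hypothesis (SETH, see [8]) states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $v$ variables cannot be decided in time $O((2-\delta)^v)$.

**Corollary 3.6.** Assume SETH. For every $\delta\in(0,1)$ there is an $r$ such that the stable models of programs with $n$ atoms, size $m$ and rules of length at most $r$ can be neither listed nor counted in time $(3-\delta)^nm^{O(1)}$.

**PROOF.** Listing is at least as hard as counting. Suppose that counting is possible within this time for every $r$. Choose $\varepsilon>0$ such that $(3-\delta)^{1/\log3+\varepsilon}<2$.

Given a $w$-CNF formula with $v$ variables, let $\phi$ be its negation. Put $n_0=v/\log3$, and let $Y$ consist of any $\lfloor2n_0/3\rfloor$ variables and $X$ of the rest. Since $h(2/3)=\log3-2/3$, we have $\Lambda(n_0,2n_0/3)=v-2n_0/3$. Thus $\nu(a,b)\le n_0+1$.

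For large $v$, Theorem 3.4 with constant $L$ yields a program of polynomial size with at most $n_0+\varepsilon v$ atoms and rules of length $O(Lw)$. It has $2^a$ stable models if and only if the CNF formula is unsatisfiable. So satisfiability can be decided with a base below $2$ that does not depend on $w$, contrary to SETH. $\Box$

## 4 A LOWER BOUND FOR SHORT TERMS

We now show that the leading term in Theorem 3.4 cannot be improved.

**Theorem 4.1.** Fix $\gamma>0$ and let $a,b\ge\gamma v$. Every modular translation $\tau$ for the terms of width at most $3$ satisfies

$$N(\tau)\ge\nu(a,b)-O(v/\log v).$$

We shall find $2^{a-o(v)}$ different stable models, each with at least $b-o(v)$ atoms. The obstacle is that a stable model may be tailored to a particular formula. The first lemma removes this obstacle: if a formula is built from many independent choices, then one stable model must serve almost all options for most of them. The second lemma provides subsets of such a model. Both hold for any modular translation $\tau$, and we write $N=N(\tau)$.

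**Lemma 4.2.** Let $I$ and $\Omega\neq\emptyset$ be finite sets, and let $\phi_\omega$ be a valid formula for each $\omega\in\Omega^I$. Then there are a set $M$ of atoms and a nonempty $\mathcal C\subseteq\Omega^I$ such that

1. $M$ is a stable model of $\tau(\phi_\omega)$ for every $\omega\in\mathcal C$, and
2. for each $\eta\in(0,1]$, at most $N/\eta$ indices $p\in I$ satisfy $|\{\omega_p\mid\omega\in\mathcal C\}|\le(1-\eta)|\Omega|$.

**PROOF.** There are $2^N$ sets of atoms. So some $M$ is a stable model for all $\omega$ in a set $\mathcal C$ of density at least $2^{-N}$ in $\Omega^I$. If $s$ indices satisfy the inequality, this density is at most $(1-\eta)^s\le e^{-\eta s}$. Hence $s\le N/\eta$. $\Box$

**Lemma 4.3.** Let $M$ be a stable model of $\tau(\phi)$ for every $\phi$ in a nonempty family $\mathcal F$. Let $\psi\subseteq\bigcup\mathcal F$ be invalid. Then there is an $H\subsetneq M$ such that

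1. $(H,M)$ does not violate $\tau(t)$ for any $t\in\psi$, and
2. for each $\phi\in\mathcal F$, it violates $\tau(t)$ for some $t\in\phi-\psi$.

**PROOF.** Every rule of $\tau(\psi)$ belongs to some $\tau(\phi)$ with $\phi\in\mathcal F$. So $M$ is a model of $\tau(\psi)^M$. As $\tau(\psi)$ has no stable model, this reduct has a model $H\subsetneq M$, which gives the first claim. For $\phi\in\mathcal F$, the minimality of $M$ implies that $(H,M)$ violates $\tau(\phi)$. The violated rule lies outside $\tau(\psi)$, which gives the second. $\Box$

**PROOF of Theorem 4.1.** We may assume that $v$ is large and $N\le v$.

**I. Selectors.** Split $X$ into $k=\lceil a/D\rceil$ blocks $X_i$ of at most $D=\lfloor(\log v)/10\rfloor$ variables. Let $Q=\lceil\sqrt v\rceil$. A *slot* is a triple $p=(i,\xi,q)$, where $\xi$ is an assignment to $X_i$ and $1\le q\le Q$. There are $O(v^{1.6})$ slots. So we can name them by distinct pairs in $\{1,\dots,r\}^2$, where $r=O(v^{0.8})$.

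Reserve universal variables $s_1,\dots,s_r$ and $l_1,\dots,l_{r-1}$, and form the terms

$$l_{j-1}\wedge\neg l_j\wedge\neg s_j\qquad(1\le j\le r),$$

omitting the literals $l_0$ and $\neg l_r$. If all $s_j$ are false, one of these terms is true. If only $s_j$ is true, all the terms are falsified by making exactly $l_1,\dots,l_{j-1}$ true among the $l$'s. Make a second copy of these variables and terms, with $s'_j$ in place of $s_j$.

Let $\sigma_p=s_j\wedge s'_{j'}$ if $(j,j')$ is the name of $p$. Let $\phi_0$ consist of the terms of both copies, the terms $s_j\wedge s'_{j'}$ for all unused names, and the terms

$$\sigma_p\wedge\lambda\qquad\text{for each slot } p=(i,\xi,q)\text{ and each literal }\lambda\text{ over }X_i\text{ that is false under }\xi.$$

Call the slot $(i,\xi,q)$ *open for* $x$ if $x|_{X_i}=\xi$. The construction has two properties.

- (a) If an extension of $x$ falsifies $\phi_0$, it satisfies $\sigma_p$ for some slot $p$ open for $x$.
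- (b) If $p$ is open for $x$, the reserved variables can be set so that $\phi_0$ is false under $x$, and $\sigma_{p'}$ is false for every $p'\ne p$.

Let $Y_0$ be the set of unreserved universal variables. Put $\eta=v^{-1/4}$ and $b'=(1-\eta)|Y_0|$. Then $b'=b-O(v^{0.8})$.

**II. A stable model for each assignment.** Fix $x$. Let $\omega$ choose a variable $\omega_p\in Y_0$ for each slot $p$ open for $x$, and put

$$\phi_{x,\omega}=\phi_0\cup\{\sigma_p\wedge\omega_p,\ \ \sigma_p\wedge\neg\omega_p\mid p\text{ open for }x\}.$$

We call the two new terms with prefix $\sigma_p$ *probes* of $p$. All terms have width at most $3$, and $x$ is a witness for $\phi_{x,\omega}$ by (a). Lemma 4.2 gives a set $M_x$ and a family $\mathcal C_x$.

Call an open slot $p$ *rich for* $x$ if $\omega_p$ takes more than $b'$ values on $\mathcal C_x$. At most $N/\eta\le v^{5/4}$ open slots are not rich. Call a block *good for* $x$ if one of its $Q$ open slots is rich for $x$. All but at most $v^{3/4}$ blocks are good. Since $k>v^{3/4}$, each $x$ has a good block.

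**III. Assignments that share a model.** We claim the following. Suppose that $x^1,\dots,x^J$ have the same model $M_{x^j}=M$, that block $i$ is good for each of them, and that their restrictions to $X_i$ are distinct. Then

$$Jb'\le|M|. \tag{3}$$

For each $j$, choose a slot $p_j$ of block $i$ that is rich for $x^j$, and let $Y_j=\{\omega_{p_j}\mid\omega\in\mathcal C_{x^j}\}$. Let $\mathcal F$ consist of all $\phi_{x^j,\omega}$ with $1\le j\le J$ and $\omega\in\mathcal C_{x^j}$. Among $x^1,\dots,x^J$, the slot $p_j$ is open only for $x^j$. Hence its probes occur only in the formulas for $x^j$, and they involve exactly the variables in $Y_j$.

Choose an assignment $z_j$ to $Y_j$ for each $j$. These assignments need not agree where the sets $Y_j$ overlap. Obtain $\psi$ from $\bigcup\mathcal F$ by deleting, for each $j$, the probes $\sigma_{p_j}\wedge\lambda$ with $\lambda$ true under $z_j$.

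The formula $\psi$ is invalid. To see this, consider any assignment $x$ to $X$. If it agrees with some $x^j$ on $X_i$, apply (b) to $p_j$ and set $Y_j$ according to $z_j$. Otherwise apply (b) to the slot $(i,x|_{X_i},1)$, which has no probes in $\psi$. In both cases every term of $\psi$ is false.

Let $H\subsetneq M$ be given by Lemma 4.3. For $y\in Y_j$, take an $\omega\in\mathcal C_{x^j}$ with $\omega_{p_j}=y$. The only term of $\phi_{x^j,\omega}$ outside $\psi$ is $\sigma_{p_j}\wedge z_j[\{y\}]$, so $(H,M)$ violates its translation. The opposite probe is in $\psi$, so its translation is not violated. Therefore

$$z_j\text{ makes }y\text{ true}\iff(H,M)\text{ violates }\tau(\sigma_{p_j}\wedge y).$$

Thus $H$ determines $(z_1,\dots,z_J)$. There are at least $2^{Jb'}$ such tuples and only $2^{|M|}$ subsets of $M$, which proves (3).

**IV. Counting.** By (3) with $J=1$, every $M_x$ has at least $b'$ atoms.

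Now fix $M$ and count the assignments $x$ with $M_x=M$. There are at most $2^k$ choices for the set of good blocks, and at most $2^{Dv^{3/4}}$ choices for the values on the other blocks. By (3), there are at most $N/b'\le2/\gamma$ choices on each good block. So at most $2^{O(v/\log v)}$ assignments have the model $M$.

Consequently there are at least $2^{a-O(v/\log v)}$ different sets $M_x$, all of size at least $b'$. Hence $\Lambda(N,b')\ge a-O(v/\log v)$, and (2) gives

$$N\ge\nu\bigl(a-O(v/\log v),\,b'\bigr)\ge\nu(a,b)-O(v/\log v).\qquad\Box$$

## 5 A LOWER BOUND FOR LONG TERMS

The translation in Theorem 3.4 spends exponentially many rules on a long term. We show that every modular translation with $(1-\varepsilon)v$ atoms must do so.

**Theorem 5.1.** For all $\gamma,\varepsilon>0$ there is a $c>0$ such that the following holds for all sufficiently large $v$ and all $b\ge\gamma v$. If $\tau$ is a modular translation for all terms and each $\tau(t)$ has at most $2^{cv}$ rules, then $N(\tau)\ge(1-\varepsilon)v$. The size of $\tau_0$ is not restricted.

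The proof has two parts. The lemmas of Section 4 let us represent truth assignments by pairs $(H,M)$, so that a term is true exactly when the pair violates a corresponding program. The next lemma bounds the number of atoms in any such representation. Counting pairs would give only the factor $1/\log3$. The lemma therefore uses the fact that the conditions of (1) which a pair satisfies on a single atom are linearly ordered by strength.

A *test* on an atom $g$ is one of the conditions $g\in H$, $g\notin H$ and $g\notin M$. The set of tests on $g$ passed by a pair $H\subseteq M$ is one of

$$\{g\in H\},\qquad\{g\notin H\},\qquad\{g\notin H,\ g\notin M\}. \tag{4}$$

Suppose that a pair $H_z\subseteq M_z$ is given for each $z$ in a set $\mathcal Z$ of assignments. The *cell* of a set $K$ of tests consists of those $z\in\mathcal Z$ whose pair passes all tests in $K$.

**Lemma 5.2.** For all $\varepsilon,\rho_0\in(0,1)$ there is a $c>0$ such that the following holds for all sufficiently large $m$. Let $\mathcal Z$ contain at least half of the assignments to a set $V$ of $m$ variables. For each $z\in\mathcal Z$, let $H_z\subseteq M_z$ be subsets of a fixed set of $N$ atoms. Suppose that for each term $t$ of width at most $\rho_0m$, the set $\{z\in\mathcal Z\mid z\models t\}$ is a union of at most $2^{cm}$ cells. Then $N\ge(1-\varepsilon)m$.

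**PROOF.** We describe a random set $W\subseteq V$, up to a small error, by a set of tests. We then compare the entropies of the two sets.

**I. Constants.** Since $h(\delta)/\delta\to\infty$ as $\delta\to0$, there are $0<\delta<\delta'<1/4$ with $h(\delta)>(1-\varepsilon)(h(\delta')+\delta')$. For a positive integer $\ell$, put

$$\rho=(1-\delta)^\ell,\quad\theta=(1-\delta')^\ell,\quad\zeta=e^{-\ell},\quad q=\delta'+\zeta,\quad J_0=\lceil\ell/\rho\rceil,\quad J=\lceil\ell^2/\theta\rceil.$$

Then $J_0\le J$, and $J_0\theta\le2\ell\theta/\rho\to0$ as $\ell\to\infty$. Fix $\ell$ so large that $\rho<\rho_0$, that $q$, $3\zeta$ and $2J_0\theta$ are at most $1/2$, and that

$$\frac{h(\delta)-h(3\zeta)}{h(q)+q+2h(2J_0\theta)}\ge1-\varepsilon. \tag{5}$$

Let $c=\zeta/J$. None of these constants depends on $m$.

**II. The random experiment.** For each term of width at most $\rho_0m$, fix a list of at most $2^{cm}$ test sets as in the hypothesis. We may assume that a set containing $g\notin M$ also contains $g\notin H$, since this does not change its cell.

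Let $z\in\mathcal Z$ and $R\subseteq V$. If $|R|\le\rho_0m$, let $K(z,R)$ be the first set in the list for $z[R]$ whose cell contains $z$, and let $\iota(z,R)$ be its position in the list. For larger $R$, put $K(z,R)=\emptyset$ and $\iota(z,R)=1$.

Choose $z$ uniformly from $\mathcal Z$. Independently of $z$, choose the following sets. The set $W$ contains each variable independently with probability $1-\delta$. Given $W$, the sets $R_1,\dots,R_J$ are independent, and each contains every variable of $W$ independently with probability $(1-\delta)^{\ell-1}$, and no others. Taken by itself, $R_j$ contains each variable of $V$ independently with probability $\rho$.

Call a test *frequent for* $z$ if, given $z$, it lies in $K(z,R_1)$ with probability at least $2\theta$. Otherwise call it *rare*. Define

$$K^-=\bigcup_{j\le J_0}K(z,R_j),\qquad K^+=\bigcup_{j\le J}K(z,R_j),$$

and let $K^*$ consist of $K^-$ together with the frequent tests in $K^+$. The pair of $z$ passes all these tests.

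**III. A frequent test is seldom missing.** Fix $z$ and a frequent test $e$. Put

$$\pi(W)=\Pr[e\in K(z,R_1)\mid W],\qquad\kappa=\Pr[\pi(W)<\theta/\ell].$$

Let $W_1,\dots,W_\ell$ be independent copies of $W$, and let $R$ be their intersection. Each pair $(W_i,R)$ is distributed as $(W,R_1)$. So for each $i$, the probability that both $\pi(W_i)<\theta/\ell$ and $e\in K(z,R)$ is at most $\theta/\ell$. The probability that $\pi(W_i)\ge\theta/\ell$ for all $i$ is $(1-\kappa)^\ell$. Hence

$$2\theta\le\Pr[e\in K(z,R)]\le(1-\kappa)^\ell+\theta,$$

which gives $\kappa\le\delta'$. Therefore

$$\Pr[e\notin K^*\mid z]\le\kappa+(1-\theta/\ell)^J\le q.$$

**IV. The entropy of the tests.** Fix $z$. By (4), its pair passes at most $2N$ tests. A rare test lies in $K^*$ only if it lies in $K^-$, which has probability at most $2J_0\theta$. So the set of rare tests in $K^*$ has entropy at most $2Nh(2J_0\theta)$.

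Next consider an atom with a frequent test, and let $e$ be its strongest frequent test. If $e\in K^*$, then all frequent tests on this atom are in $K^*$, by the convention in II. By III, the case $e\notin K^*$ has probability at most $q$, and it leaves at most one further test undecided. So the frequent tests on this atom contribute at most $h(q)+q$. Summing over the atoms and averaging over $z$, we get

$$\mathrm{Ent}(K^*\mid z)\le N\bigl(h(q)+q+2h(2J_0\theta)\bigr). \tag{6}$$

**V. The tests almost determine $W$.** For a test set $K$ with a nonempty cell, let $\mathrm{Fix}(K)$ be the set of variables that are constant on the cell. This set grows with $K$. Put $W'=\mathrm{Fix}(K^*)$, which is a function of $K^*$ alone.

If $j\le J_0$ and $|R_j|\le\rho_0m$, then every member of the cell of $K^*$ satisfies $z[R_j]$, and so $R_j\subseteq W'$. Since $\rho<\rho_0$, we obtain

$$\mathbb E|W-W'|\le m(1-\rho)^{J_0}+mJ_0\Pr[\,|R_1|>\rho_0m\,]\le\zeta m+o(m).$$

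For the opposite difference, let $\Gamma=(W,R_1,\dots,R_J)$. Let $\Delta$ consist of $z|_W$ and the positions $\iota(z,R_1),\dots,\iota(z,R_J)$. Together, $\Gamma$ and $\Delta$ determine $K^+$. As $z$ lies in the cell of $K^+$, they determine $z$ on $W\cup\mathrm{Fix}(K^+)$. Thus

$$\mathrm{Ent}(z\mid\Gamma,\Delta)\le m-\mathbb E|W\cup\mathrm{Fix}(K^+)|.$$

On the other hand, $z$ is independent of $\Gamma$, so

$$\mathrm{Ent}(z\mid\Gamma,\Delta)\ge\mathrm{Ent}(z)-\mathrm{Ent}(\Delta\mid\Gamma)\ge m-1-\mathbb E|W|-Jcm.$$

Since $W'\subseteq\mathrm{Fix}(K^+)$, these inequalities give $\mathbb E|W'-W|\le1+\zeta m$.

For large $m$, the symmetric difference $W\triangle W'$ thus has expected size at most $3\zeta m$. Subadditivity and the concavity of $h$ yield

$$\mathrm{Ent}(W\mid K^*)\le\mathrm{Ent}(W\triangle W')\le m\,h(3\zeta). \tag{7}$$

**VI. Comparison.** As $W$ is independent of $z$,

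$$m\,h(\delta)=\mathrm{Ent}(W\mid z)\le\mathrm{Ent}(K^*\mid z)+\mathrm{Ent}(W\mid K^*).$$

Now (5), (6) and (7) give $N\ge(1-\varepsilon)m$. $\Box$

**PROOF of Theorem 5.1.** We may assume that $\varepsilon<\min(\gamma,1)$ and $N=N(\tau)\le v$. Reserve a set $S\subseteq Y$ of $\lfloor\varepsilon v/2\rfloor$ variables. Let $V=(X\cup Y)-S$ and $m=|V|$, so that $m\ge(1-\varepsilon/2)v$.

Choose $\rho_0\in(0,1/2)$ with $h(\rho_0)\le\varepsilon/4$, and let $\Omega$ consist of all $R\subseteq V$ with $|R|\le\rho_0m$. Then $|\Omega|\le2^{\varepsilon v/4}$. Fix a complete term $p_0$ over $S$, and let $I$ be the set of the other complete terms over $S$. For large $v$ we have $|I|\ge2N|\Omega|$.

For an assignment $x$ to $X$ and for $\omega\in\Omega^I$, put

$$\phi_{x,\omega}=\{p_0\wedge x[X]\}\cup\{p\wedge t\mid p\in I\text{ and }t\text{ is complete over }\omega_p\}.$$

This formula has the witness $x$. Apply Lemma 4.2 with $\eta=1/|\Omega|$ to obtain $M_x$ and $\mathcal C_x$. For at least half of the indices $p\in I$, the value $\omega_p$ ranges over all of $\Omega$ as $\omega$ ranges over $\mathcal C_x$. By averaging, some $p$ has this property for at least half of the assignments $x$. Fix such a $p$, and let $\mathcal Z$ consist of all extensions of these assignments to $V$.

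Let $z\in\mathcal Z$ extend $x$. Put $\mathcal F=\{\phi_{x,\omega}\mid\omega\in\mathcal C_x\}$ and

$$\psi=\bigcup\mathcal F-\{p\wedge z[R]\mid R\in\Omega\}.$$

This formula is invalid. An assignment $x'\ne x$ is refuted by setting $S$ according to $p_0$. The assignment $x$ is refuted by setting $S$ according to $p$ and $V$ according to $z$. Let $H_z\subsetneq M_z:=M_x$ be given by Lemma 4.3.

Let $t$ be complete over some $R\in\Omega$, and take an $\omega\in\mathcal C_x$ with $\omega_p=R$. If $z\not\models t$, then $p\wedge t\in\psi$. If $z\models t$, then $p\wedge t$ is the only term of $\phi_{x,\omega}$ outside $\psi$. By Lemma 4.3,

$$z\models t\iff(H_z,M_z)\text{ violates }\tau(p\wedge t).$$

By (1), the assignments whose pairs violate a given rule form a cell. Hence $\{z\in\mathcal Z\mid z\models t\}$ is a union of at most $2^{cv}\le2^{2cm}$ cells. Choose $c$ so that $2c$ is the constant of Lemma 5.2 for $\varepsilon/2$ and $\rho_0$. Then

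$$N\ge(1-\varepsilon/2)m\ge(1-\varepsilon)v.\qquad\Box$$

## 6 CONCLUSIONS

The paper determines, up to $o(v)$, the number of atoms in modular translations of $\exists\forall$-QBFs into disjunctive programs when both quantifiers bind a constant fraction of the variables. For every fixed width of at least three the answer is $\nu(|X|,|Y|)$, which can be as small as $v/\log3$. For arbitrary terms and subexponentially many rules per term it is $v$. The construction for short terms also shows that, under SETH, exhaustive generate and test has the optimal base for listing or counting stable models.

Two questions remain open. The lower bounds rely on modularity, so a non-modular translation of polynomial size might pack long terms more tightly. Moreover, Corollary 3.6 does not cover the problem of deciding whether a stable model exists. By Theorem 3.4, a base below $3$ for that problem would give a base below $2$, independent of the width, for bounded-width $\exists\forall$-QBFs with the quantifier ratio used in the corollary.
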